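# Quantile-Based Reinforcement Learning with Limited Memory: Dominance of Stationary Policies and Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient algorithms for quantile objectives search over stationary Markov policies, although the optimal policy depends on the history. We determine what this restriction costs relative to policies that carry $w$ memory states and may depend on time in any way. In every regenerative Markov decision process with noisy bounded rewards and horizon $T$, the cumulative reward of a policy with $w=o(\sqrt T)$ is stochastically dominated, up to a vanishing error, by that of a lottery over stationary policies. The best quantile of such policies is asymptotically the optimal value of a stationary mean–standard deviation problem. The largest possible gain from memory has order $(wT)^{1/3}$ at the median and, up to logarithms, $w^{1/2}T^{1/4}$ at every other level. These rates are attained throughout $T^\gamma\le w\le\sqrt T$ for any $\gamma>0$, and no constant depends on the number of states or actions. The main tool is a Berry–Esseen theorem for martingales of time-inhomogeneous Markov chains that requires no mixing.

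## 1. INTRODUCTION

Reinforcement learning (RL) is now used to manage inventories, portfolios and service systems, where a bad outcome can matter more than the average one. A natural objective is then a quantile of the cumulative reward. Jiang, Hu and Peng (2023) brought this objective to deep RL with two policy gradient algorithms, QPO and QPPO. Both search over stationary Markov policies and avoid augmenting the state. Their theory concerns convergence within this class and leaves open how good the class is.

Under the mean criterion, a stationary policy is essentially optimal over a long horizon. Under the quantile criterion, an agent benefits from gambling when it is behind and being cautious when it is ahead. In the undiscounted version of their Zero Mean example, the best stationary policy has a $0.25$-quantile near $-0.39\sqrt T$, while a history-dependent policy reaches about $+1.09\sqrt T$. In their investment experiments, meanwhile, QPPO returns nearly the Markowitz portfolio. Which policies does a stationary policy compete with, and when is quantile optimization more than mean–variance optimization?

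In this paper, we answer both questions for undiscounted regenerative Markov decision processes (MDPs). The competing policy may know the model, read a clock, randomize, observe every reward exactly, and update a memory with $w$ states by any rule. We show that all of this is asymptotically worthless as long as $w=o(\sqrt T)$, and we find the rate.

The difficulty is that the policy designs its own memory process. That process may change at every step and need never forget its past, so central limit theorems for mixing chains do not apply. We replace mixing by a count of states. Two independent runs of a small memory often occupy the same state. Each time they do, learning from the next reward drives them apart, and they can be driven apart only a bounded amount in total.

Our contributions are the following.

- We prove a Berry–Esseen theorem with a mixed normal approximation and error $O((w/\sqrt T)^{1/3})$, without any mixing condition on the memory (Theorem 1).
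- We show that, in every MDP of the class, each $w$-memory policy is dominated up to this error by a lottery over stationary policies (Theorem 2). The conclusion covers quantiles, conditional value-at-risk (CVaR) and all Lipschitz distortion risk measures.
- We identify the optimal $\alpha$-quantile with $\sup_\pi\{Tg_\pi+\Phi^{-1}(\alpha)\sigma_\pi\sqrt T\}$, where $g_\pi$ and $\sigma_\pi^2$ are the mean and variance rates of a stationary policy. Memory adds at most order $(wT)^{1/3}$ at the median and $w^{1/2}T^{1/4}$, up to logarithms, elsewhere (Theorem 3). Both rates are attained (Theorem 4).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 establishes the dominance of stationary policies, and Section 5 gives the sharp rates for quantiles. Section 6 revisits the Zero Mean example and Section 7 concludes. All proofs are in the appendices.

## 2. RELATED WORK

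### 2.1. Quantile-Based RL

With unrestricted memory, quantile MDPs can be solved by tracking the accumulated reward (Gilbert et al. 2017) or a running quantile level (Li et al. 2022, Hau et al. 2024). Jiang et al. (2023) and Luo and Delage (2026) train Markov policies with quantile gradients. Jiang et al. (2025) treat distortion risk measures. Randour et al. (2017) study the memory needed to satisfy percentile queries, and Kutay et al. (2026) study memory budgets under partial observation. We know of no published result that identifies the optimal quantile under a memory budget.

### 2.2. Central Limit Theorems under Control

Dobrushin's theorem for inhomogeneous chains requires a lower bound on the ergodicity coefficient (Dobrushin 1956, Sethuraman and Varadhan 2005). The classical mixed normal limit for martingales requires the conditional variance to converge in probability (Hall and Heyde 1980). A policy can violate both conditions.

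With unrestricted feedback the limit is indeed not mixed normal. Peng and Zhou (2020) give its extremal tail when rewards have mean zero and the controller chooses their variance. This is the closest earlier result on the control side. Wagner et al. (2020) use the same timid/bold mechanism in channel coding.

### 2.3. Statistics with Finite Memory

Testing a coin with a time-varying finite memory goes back to Cover (1969). Braverman et al. (2020) show that approximating the majority of $n$ fair coins takes $\Omega(\log n)$ bits. Braverman et al. (2021) locate at bias $n^{-1/3}$ the transition between logarithmically and polynomially many memory states. The exponent $1/3$ in this subject is theirs, and our Lemma 5 follows the idea of recursive amplification in their work and in Valiant (1984). Those papers bound the accuracy of a test on independent coins. We describe the whole reward distribution of a controlled process, and we do not use their theorems.

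## 3. Problem Formulation & Preliminaries

### 3.1. Markov Decision Process

The state and action spaces are finite, of arbitrary size. Given $(s_t,a_t)$, the real reward $r_t$ and the next state $s_{t+1}$ are drawn from a time-homogeneous kernel. The initial state is fixed, $T\ge2$, and $R=\sum_{t=0}^{T-1}r_t$. We write $PH(s,a)=\mathbb E[H(s_{t+1})\mid s_t=s,a_t=a]$. Fix $L\ge1$.

**Assumption 1.** (a) $|r_t|\le L$. (b) There is a state $s^\circ$ such that $\mathbb E\min\{t\ge1:s_t=s^\circ\}\le L$ from every initial state and under every history-dependent policy.

**Assumption 2.** $\mathbb E[\operatorname{Var}(r_t\mid s_t,a_t,s_{t+1})\mid s_t=s,a_t=a]\ge1/L$ for all $(s,a)$.

Assumption 1(b) is a standard regeneration condition. Some such condition is needed, since otherwise the state itself could store the accumulated reward. Assumption 2 is used for the rates and is removed in Corollary 3. Both are in force unless stated otherwise.

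### 3.2. Policies with Memory

A *$w$-memory policy* keeps a variable $m_t\in\{1,\dots,w\}$, with $m_0$ possibly random. It draws $a_t$ from a law depending on $(t,s_t,m_t)$. It then draws $m_{t+1}$ from a law depending on $(t,m_t,s_t,a_t,r_t,s_{t+1})$. These laws may depend on $T$ and on the model.

A *stationary policy* draws $a_t\sim\pi(\cdot\mid s_t)$. We reserve the letter $\pi$ for such policies. Each has a unique invariant state–action law $\mu_\pi$, a mean reward rate $g_\pi$, and a variance rate $\sigma_\pi^2=\lim_n n^{-1}\operatorname{Var}(r_0+\dots+r_{n-1})$. Let $g^*=\max_\pi g_\pi$. A *lottery* draws one stationary policy at time zero and follows it throughout.

### 3.3. Quantile-Based and Mean–Variance Criteria

For $\alpha\in(0,1)$, the $\alpha$-quantile of $R$ is $\inf\{y:\mathbb P(R\le y)\ge\alpha\}$. Let $Q_w(\alpha)$ and $Q_{\rm st}(\alpha)$ be its suprema over $w$-memory policies and over stationary policies. With $\Phi$ the standard normal distribution function, put

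$$z=\Phi^{-1}(\alpha),\qquad \Psi(\alpha)=\sup_\pi\big\{Tg_\pi+z\sigma_\pi\sqrt T\big\},\qquad \varepsilon=(w/\sqrt T)^{1/3}.$$

Note that $\varepsilon\ge T^{-1/6}$. Positive constants $C,c$ may change from line to line. They depend only on $L$ and, where these occur, on $\alpha$ and $\gamma$. A subscript marks further dependence. The notation $\tilde O(x)$ means at most $Cx\log^{k}T$ for an absolute constant $k$.

## 4. Dominance of Stationary Policies

We split the reward into a martingale and a loss from suboptimal actions. We then show that a small memory cannot correlate the martingale with its own variance or with that loss.

### 4.1. Decomposition of the Cumulative Reward

**Lemma 1.** *The laws $\mu_\pi$ form a convex polytope. For a function $f(s,a)$, let $G(f)=\max_\pi\mu_\pi(f)$. There is a function $H_f$ with*

$$G(f)+H_f(s)=\max_a\{f(s,a)+PH_f(s,a)\},\qquad \|H_f\|_\infty\le2L\max_s\big|\max_af(s,a)\big|.$$

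Let $\bar r(s,a)$ be the mean reward and $H=H_{\bar r}$. Define

$$\Delta(s,a)=g^*+H(s)-\bar r(s,a)-PH(s,a),\qquad \zeta_t=r_t+H(s_{t+1})-\bar r(s_t,a_t)-PH(s_t,a_t).$$

Then $0\le\Delta\le C$ and $\min_a\Delta(s,a)=0$. The $\zeta_t$ are bounded martingale differences with conditional variances $v(s_t,a_t)\in[1/L,C]$. Set

$$M=\frac1{\sqrt T}\sum_{t<T}\zeta_t,\qquad D=\frac1{\sqrt T}\sum_{t<T}\Delta(s_t,a_t),\qquad V=\frac1T\sum_{t<T}v(s_t,a_t).$$

Summing over time gives

$$R=g^*T+\sqrt T\,(M-D)+H(s_0)-H(s_T).\tag{1}$$

The stationary counterparts of $D$ and $V$ are $D_\pi=\sqrt T\mu_\pi(\Delta)=\sqrt T(g^*-g_\pi)$ and $V_\pi=\mu_\pi(v)$.

**Lemma 2.** *(a) Under any policy there is an event $\Omega_0$ of probability at least $1-C/T$ on which the following holds. For every interval $I\subseteq\{0,\dots,T-1\}$, some stationary $\pi$ satisfies*

$$|I|\mu_\pi(\Delta)\le\sum_{t\in I}\Delta(s_t,a_t)+CT^{1/4},\qquad \Big||I|\mu_\pi(v)-\sum_{t\in I}v(s_t,a_t)\Big|\le CT^{3/4}.$$

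*(b) Every stationary $\pi$ has $1/L\le\sigma_\pi^2\le C$ and $|\sigma_\pi-\sqrt{V_\pi}|\le C\sqrt{\mu_\pi(\Delta)}$.*

### 4.2. Normal Approximation without Mixing

Consider a Markov chain on a finite ordered set of *nodes*, started at a fixed node. From each nonterminal node $x$ it moves to a later node $x'$ and emits a complex variable $\eta$ with $\mathbb E_x\eta=0$. Let $p_x$ be the probability of visiting $x$. Sums below run over nonterminal nodes.

**Lemma 3.** *Let $h$ be a complex function on the nodes with $|h|\le1$, and let $B=\sum_xp_x|\mathbb E_xh(x')-h(x)|$. Then $\sum_xp_x\operatorname{Var}_xh(x')\le1+2B$. For every set $\mathcal X$ of nodes and all weights $\tilde p_x\ge0$,*

$$\sum_{x\in\mathcal X}p_x^{2/3}\tilde p_x^{1/3}\big|\mathbb E_x[\eta h(x')]\big|\le(2+2B)^{1/3}\Big(\sum_{x\in\mathcal X}\mathbb E_x|\eta|^3\Big)^{1/3}\Big(\sum_{x\in\mathcal X}\tilde p_x\operatorname{Var}_xh(x')\Big)^{1/3}.$$

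The middle factor is Lyapunov's third-moment sum, taken over nodes instead of times. This is the only place where the size of the memory enters.

Let $\mathcal F_t$ be the history up to $(s_t,m_t)$. For $\delta\ge T^{-1/4}$, call a policy *$\delta$-predictable* if for each $1\le t\le T$ there are $\mathcal F_t$-measurable $\hat V_t,\hat D_t\ge0$ with

$$\mathbb E\min\{1,(V-\hat V_t)^2+(D-\hat D_t)^2\}\le\delta T/t.\tag{2}$$

**Theorem 1.** *For every $w$-memory policy, every $y\in\mathbb R$ and every $b\ge1$:*

*(a) $\big|\mathbb P(M\le y)-\mathbb E\,\Phi(y/\sqrt V)\big|\le C\varepsilon$.*

*(b) $\mathbb P(M-D>y)\le\mathbb E\,\Phi\big(-(y+D\wedge b)/\sqrt V\big)+C_b\,\varepsilon$.*

*(c) If the policy is $\delta$-predictable, $\varepsilon$ in (a) and (b) may be replaced by $\tilde O(\varepsilon\delta^{1/3}+\varepsilon^{3/2})$.*

Taking one state and one mean-zero action for each pair $(t,m)$ turns (a) into a statement about Markov chains. It applies to any inhomogeneous chain with $w$ states that emits bounded martingale differences with variances bounded below.

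**Corollary 1.** *Under a stationary policy, $\sup_y\big|\mathbb P(R\le Tg_\pi+y\sigma_\pi\sqrt T)-\Phi(y)\big|=\tilde O(T^{-1/4})$.*

### 4.3. Stochastic Dominance

**Theorem 2.** *Let $k\ge1$. For every $w$-memory policy there is a lottery over stationary policies such that, for all $y$,*

$$\mathbb P(R>y)\le\mathbb P^{\rm lot}(R>y)+C_k\Big(\frac w{\sqrt T}\Big)^{1/3}+e^{-ck^2}\,\mathbf 1\{|y-g^*T|>k\sqrt T\}.$$

If $w=o(\sqrt T)$, letting $k$ grow slowly makes the error $o(1)$ uniformly in $y$. One lottery serves all thresholds at once, so the theorem reaches beyond quantiles. For a nondecreasing $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$, the distortion risk measure is

$$\mathcal J=\int_0^\infty\varphi(\mathbb P(R>y))\,dy-\int_{-\infty}^0\big[1-\varphi(\mathbb P(R>y))\big]dy.$$

**Corollary 2.** *If $\varphi$ is Lipschitz and $w=o(\sqrt T)$, then no $w$-memory policy exceeds the best lottery in $\mathcal J$ by more than $o(\sqrt T)$.*

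## 5. Value of Memory for Quantiles

### 5.1. Upper Bounds

Let $\psi=\max_\pi\{z\sqrt{V_\pi}-D_\pi\}$. The variable $X=\psi+D-z\sqrt V$ measures how far an episode falls short of the mean–variance optimum. Away from the median, changing the level of risk late in an episode increases this shortfall. A good policy must therefore be predictable.

**Lemma 4.** *On $\Omega_0$ we have $X\ge-CT^{-1/4}$. If $\alpha\ne1/2$, every policy is $\delta$-predictable with $\delta=C\big(\mathbb E\min\{1,|X|\}+T^{-1/4}\big)$.*

Unpredictability $\delta$ thus costs order $\delta$ in probability, and by Theorem 1(c) it gains at most about $\varepsilon\delta^{1/3}$. The best balance has order $\varepsilon^{3/2}$.

**Theorem 3.** *For every $\alpha\in(0,1)$ and $w\ge1$,*

$$\Psi(\alpha)-\tilde O(T^{1/4})\le Q_{\rm st}(\alpha)\le Q_w(\alpha)\le\Psi(\alpha)+C(wT)^{1/3}.$$

*If $\alpha\ne1/2$, then also $Q_w(\alpha)\le\Psi(\alpha)+\tilde O(w^{1/2}T^{1/4})$.*

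**Corollary 3.** *Under Assumption 1 alone, $w=o(\sqrt T)$ implies $Q_w(\alpha)-Q_{\rm st}(\alpha)=o(\sqrt T)$, uniformly over MDPs with a given $L$.*

### 5.2. Matching Lower Bounds

A *routine* of length $n$ and width $w$ is a time-dependent randomized automaton with at most $w$ states that reads independent fair signs $e_1,\dots,e_n$. Its time and state determine a value $N_t\in[-1,1]$, with $N_0=0$ and $N_n\in\{-1,1\}$. We require

$$N_t=N_{t-1}+\lambda_te_t+(\text{noise with mean zero given the past and }e_t),$$

where $\lambda_t\ge0$ is determined by the time and the preceding state. Put $A=\sum_t\lambda_t$. The *gain* is $\Gamma=\mathbb EA=\mathbb E[N_n\sum_te_t]$.

**Lemma 5.** *Every routine has $\mathbb EA^2\le C(wn)^{2/3}$. If $\gamma>0$, $n$ is large and $n^\gamma\le w\le\sqrt n$, some routine has $\Gamma\ge c(wn)^{1/3}$.*

**Theorem 4.** *Let $\alpha\in(0,1)$ and $\gamma\in(0,1/2)$. For all large $T$ and all $T^\gamma\le w\le\sqrt T$, there is an MDP with one state, at most three actions and $L=3$ in which*

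$$Q_w(\alpha)-Q_{\rm st}(\alpha)\ge\begin{cases}c\,(wT)^{1/3},&\alpha=1/2,\\ c\,w^{1/2}T^{1/4},&\alpha\ne1/2.\end{cases}$$

*In the MDP for $\alpha=1/2$, some $w$-memory policy has $\mathbb P(R>0)\ge\frac12+c\varepsilon$, while every lottery has $\mathbb P(R>0)\le\frac12$.*

In this range the error $\varepsilon$ in Theorems 1(a) and 2 is therefore optimal up to a constant. At $w\asymp\sqrt T$ the gain has order $\sqrt T$ at every level, so the condition $w=o(\sqrt T)$ cannot be relaxed.

## 6. Example: Zero Mean

In the simple Zero Mean example of Jiang et al. (2023), the state is a freshly shuffled copy of $(1,4,9)$. The agent picks an entry $u$ and receives a reward uniform on $[-u,u]$. Our assumptions hold with $L=9$. Every stationary policy has $g_\pi=0$, and $\sigma_\pi$ ranges from $\underline\sigma=1/\sqrt3$ to $\bar\sigma=9/\sqrt3$. Hence $\Psi(0.25)\approx-0.39\sqrt T$, attained by always picking the smallest entry.

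For history-dependent policies and $y\ge0$, Peng and Zhou (2020, Corollary 1 and Section 4) give

$$\lim_{T\to\infty}\sup\mathbb P(R>y\sqrt T)=\frac{2\bar\sigma}{\bar\sigma+\underline\sigma}\,\Phi(-y/\bar\sigma),$$

using only the two extreme variances. Setting this equal to $0.75$ gives $y\approx1.09$.

Picking the smallest entry, which serves as the optimal policy in their experiments, is therefore not optimal among all policies over long undiscounted horizons. Theorem 3 gives the sense in which it is right: no policy with $o(\sqrt T)$ memory states beats it by more than $o(\sqrt T)$.

## 7. Conclusions

In regenerative MDPs, the policy class searched by QPO and QPPO is asymptotically optimal for quantiles among all policies with $o(\sqrt T)$ memory states. Within that much larger class, quantile optimization reduces to a mean–standard deviation trade-off. The worst-case value of memory follows one power law at the median and another at all other levels.

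Our analysis is undiscounted. It does not cover states that themselves record wealth, as in the investment example of Jiang et al. (2023). The logarithmic gap for $\alpha\ne1/2$ and the exact rates for $w=T^{o(1)}$ remain open.

## Appendix A: Supplements for Section 4

### A.1. Proofs in "Decomposition of the Cumulative Reward"

**Proof of Lemma 1.** Assumption 1(b) makes the MDP unichain. Hence the optimality equation has a solution, and the $\mu_\pi$ are exactly the probability vectors satisfying the linear balance equations (Puterman 1994, Sections 8.4 and 8.8).

Normalize $H_f(s^\circ)=0$, let $\tau$ be the hitting time in Assumption 1(b), and let $K=\max_s|\max_af(s,a)|$. By optional stopping, $H_f(s)=\max_\pi\mathbb E_s\sum_{t<\tau}(f(s_t,a_t)-G(f))$. Every action has $f\le K$, and the greedy action has $f\ge-K$. Thus $|G(f)|\le K$ and $|H_f|\le2LK$. ∎

**Proof of Lemma 2.** (a) For $(\lambda,\kappa)\in[0,1]\times[-1,1]$ let $f=-\lambda\Delta+\kappa T^{-1/2}v$. Since $\min_a\Delta=0$, Lemma 1 gives $\|H_f\|_\infty\le CT^{-1/2}$ and

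$$\sum_{t\in I}f(s_t,a_t)-|I|G(f)\le CT^{-1/2}+\sum_{t\in I}\big[H_f(s_{t+1})-PH_f(s_t,a_t)\big].$$

By Azuma's inequality, the last sum exceeds $T^{1/4}$ with probability at most $e^{-c\sqrt T}$. Take a union bound over all $I$ and a grid of mesh $1/T$ in $(\lambda,\kappa)$. The left side changes by at most $C$ between grid points. So with probability at least $1-C/T$, for every $I$,

$$\max_{\lambda,\kappa}\ \min_\pi\Big\{\sum_{t\in I}f(s_t,a_t)-|I|\mu_\pi(f)\Big\}\le CT^{1/4}.$$

The expression is affine in $\mu_\pi$ and in $(\lambda,\kappa)$. The minimax theorem gives one $\pi$ that works for all $(\lambda,\kappa)$. The choices $(1,0)$ and $(0,\pm1)$ yield the claim.

(b) Regard $\pi$ as an MDP with one action. It satisfies both assumptions. Its own decomposition (1) has no loss term, so $\sigma_\pi^2$ is the invariant mean of its conditional variances and lies in $[1/L,C]$.

Let $P_\pi$ be the state–action kernel of $\pi$. Lemma 1 for the one-action MDP gives a solution of $F-P_\pi F=\Delta-\mu_\pi(\Delta)$ with $\|F\|_\infty\le C$. The variance rate of $\sum_t\Delta(s_t,a_t)$ is therefore

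$$\mu_\pi\big(F^2-(P_\pi F)^2\big)=\mu_\pi\big((\Delta-\mu_\pi(\Delta))(F+P_\pi F)\big)\le C\mu_\pi(\Delta).$$

The variance rate of $\sum_t\zeta_t$ is $V_\pi$. Apply the triangle inequality for standard deviations to (1). ∎

### A.2. Proofs in "Normal Approximation without Mixing"

**Proof of Lemma 3.** Write $\bar h(x)=\mathbb E_xh(x')$ and $a_x=\mathbb E_x|h(x')-\bar h(x)|$. We have

$$\mathbb E_x|h(x')|^2-|h(x)|^2\ge\operatorname{Var}_xh(x')-2|\bar h(x)-h(x)|.$$

Multiplying by $p_x$ and summing telescopes the left side and proves the first claim.

Now run two independent copies of the chain. Process the nodes in order, and when $x$ is processed, move each copy that is at $x$. Follow the expected distance between the two values of $h$.

- With probability $p_x^2$ both copies are at $x$. The distance then rises from zero to at least $a_x$ in expectation, by Jensen's inequality.
- With probability at most $2p_x$ exactly one copy is at $x$. The expected distance then falls by at most $|\bar h(x)-h(x)|$, again by Jensen's inequality.

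The distance starts at $0$ and never exceeds $2$, so $\sum_xp_x^2a_x\le2+2B$.

Since $\mathbb E_x\eta=0$, Hölder's inequality gives

$$|\mathbb E_x[\eta h(x')]|\le(\mathbb E_x|\eta|^3)^{1/3}a_x^{1/3}(\operatorname{Var}_xh(x'))^{1/3}.$$

Multiply by $p_x^{2/3}\tilde p_x^{1/3}$, sum over $\mathcal X$, and apply Hölder's inequality once more. ∎

**Proof of Theorem 1.** We may assume $\varepsilon\le1$. The nodes are a root with label $0$, a terminal node with label $T$, and the pairs $(t,m)$ with label $1\le t<T$. The process visits $(t,m)$ when $s_t=s^\circ$ and $m_t=m$. The visited nodes form a Markov chain, with at most $w$ nodes per label.

Call the stretch between consecutive visited nodes a *cycle*. Let $\tau$ be its length and $\xi,u,d$ its contributions to $M,V,D$. Iterating Markov's inequality in Assumption 1(b) gives $\mathbb P_x(\tau>n)\le Ce^{-cn}$. In particular, the longest cycle has expected length at most $CT^{1/4}$. Boundedness and optional stopping give

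$$|\xi|,\,d\le C\tau/\sqrt T,\qquad \tau/(LT)\le u\le C\tau/T,\qquad \mathbb E_x\xi=0,\qquad \mathbb E_x\xi^2=\mathbb E_xu.$$

For real $\theta$ with $|\theta|\le T^{1/4}$, and complex $\kappa$ with $\operatorname{Re}\kappa>0$ or $\kappa=0$, define

$$\mathcal E(\theta,\kappa)=\mathbb E\big[(e^{i\theta M}-e^{-\theta^2V/2})e^{-\kappa D}\big].$$

Put $\langle\kappa\rangle=|\kappa|/\operatorname{Re}\kappa$, with $\langle0\rangle=0$.

*Step 1: One block.* Start at a node with label $t_0$ and stop at the first node with label at least $t_1$, where $t_1-t_0\le n$. Let $f$ be a function of the stopping node with $|f|\le1$. Let $M',V',D'$ denote the contributions up to the stop, and set

$$h(x)=\mathbb E_x[e^{-\theta^2V'/2-\kappa D'}f],\qquad \mathcal E'=\mathbb E\big[(e^{i\theta M'}-e^{-\theta^2V'/2})e^{-\kappa D'}f\big].$$

Write $M_x,V_x,D_x$ for the contributions accumulated on arrival at $x$. Telescoping $e^{i\theta M_x-\kappa D_x}h(x)$ along the path gives

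$$\mathcal E'=\sum_x\mathbb E[e^{i\theta M_x-\kappa D_x};\text{visit }x]\ \mathbb E_x[a\,e^{-\kappa d}h(x')],\qquad a=e^{i\theta\xi}-e^{-\theta^2u/2}.$$

Let $\eta=i\theta\xi+\theta^2(u-\xi^2)/2$. Then $\mathbb E_x\eta=0$ and

$$|a|\le C|\theta|\tau T^{-1/2},\qquad \mathbb E_x|a-\eta|+\mathbb E_x|\eta|^3\le C|\theta|^3T^{-3/2}.$$

If $d_j$ is the loss in cycle $j$ and $D_{>j}$ is the loss after it, then on every path

$$\sum_j|e^{-\kappa d_j}-1|\,e^{-\operatorname{Re}\kappa\,D_{>j}}\le|\kappa|\sum_j\int_{D_{>j}}^{D_{>j}+d_j}e^{-s\operatorname{Re}\kappa}\,ds\le\langle\kappa\rangle.\tag{3}$$

Split $ae^{-\kappa d}=\eta+(a-\eta)+a(e^{-\kappa d}-1)$. There are at most $n$ cycles, which bounds the second part. For the third, use $|h(x')|\le\mathbb E_{x'}e^{-\operatorname{Re}\kappa\,D'}$, inequality (3), and the bound on the longest cycle. We obtain

$$|\mathcal E'|\le\sum_x\mathbb E[e^{-\operatorname{Re}\kappa\,D_x};\text{visit }x]\,\big|\mathbb E_x[\eta h(x')]\big|+C|\theta|T^{-1/4}\big(\theta^2n/T+\langle\kappa\rangle\big).\tag{4}$$

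Since $h(x)=\mathbb E_x[e^{-\theta^2u/2-\kappa d}h(x')]$, inequality (3) also gives $B\le C\theta^2n/T+\langle\kappa\rangle$. The block has at most $wn$ nonterminal nodes. Lemma 3 with $\tilde p_x=p_x$ yields

$$|\mathcal E'|\le C|\theta|\big(\varepsilon(n/T)^{1/3}+T^{-1/4}\big)\big(1+\theta^2n/T+\langle\kappa\rangle\big).\tag{5}$$

For the whole horizon this reads

$$|\mathcal E(\theta,\kappa)|\le C\varepsilon|\theta|(1+\theta^2+\langle\kappa\rangle).\tag{6}$$

*Step 2: Many blocks.* Let $\Theta=c_0\varepsilon^{-3/2}\le c_0T^{1/4}$, with $c_0$ small. Suppose $24L\le\theta^2\le\Theta^2$ and $\langle\kappa\rangle\le5$. Put $J=\lfloor\theta^2/(12L)\rfloor$, $n=T/J\ge\sqrt T$ and $t_j=\lfloor jn\rfloor$. Let $\mathcal X_j$ be the set of nodes with labels in $[t_j,t_j+n/4]$.

For $x\in\mathcal X_{j-1}$, run until the first label at least $t_j$. For $f$ on $\mathcal X_j$, extended by zero elsewhere, define

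$$\mathsf A_jf(x)=\mathbb E_x[e^{i\theta M'-\kappa D'}f],\qquad \mathsf B_jf(x)=\mathbb E_x[e^{-\theta^2V'/2-\kappa D'}f].$$

Each such block lasts at least $n/4$ steps. In the supremum norm, therefore, $\|\mathsf B_j\|\le e^{-\theta^2n/(8LT)}\le1/4$. By (5), for small $c_0$,

$$\|\mathsf A_j-\mathsf B_j\|\le C\big(\varepsilon|\theta|^{1/3}+|\theta|T^{-1/4}\big)\le\min\{1/4,\,C\varepsilon|\theta|\}.$$

Thus $\|\mathsf A_1\cdots\mathsf A_J-\mathsf B_1\cdots\mathsf B_J\|\le CJ2^{-J}\varepsilon|\theta|$. These products omit only paths with a cycle longer than $n/4$, which have probability at most $CTe^{-c\sqrt T}$. Since $\theta^2\le\sqrt T$, there is $c_1>0$ with

$$|\mathcal E(\theta,\kappa)|\le C\varepsilon e^{-c_1\theta^2}.\tag{7}$$

*Step 3: Interpolation in $\kappa$.* Keep $\theta$ as in Step 2, and let $\kappa_0=1+i\nu_0$ with $|\nu_0|\le2|\theta|$. The function

$$F(\kappa)=\mathcal E(\theta,\kappa)\exp\big(c_1(\kappa-\kappa_0)^2/2\big)$$

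is analytic and bounded on the strip $1/2\le\operatorname{Re}\kappa\le|\theta|$. On the left edge, (6) gives $|F|\le C\varepsilon|\theta|^3$.

On the right edge, $|F|\le C\varepsilon|\theta|^3e^{-c_1\theta^2/2}$. For $|\operatorname{Im}\kappa-\nu_0|\le2|\theta|$ this follows from (7). Otherwise it follows from (6) and the Gaussian factor.

Hadamard's three-lines theorem gives the right edge weight at least $1/(2|\theta|)$ at $\kappa_0$. Using (6) for $\theta^2<24L$, we conclude that

$$|\mathcal E(\theta,\kappa)|\le C\varepsilon|\theta|e^{-c|\theta|}\tag{8}$$

whenever $|\theta|\le\Theta$ and either $\kappa=0$ or $\kappa=1+i\nu$ with $|\nu|\le2|\theta|$.

*Step 4: Predictable policies.* Suppose (2) holds, and let $\kappa=0$ or $\operatorname{Re}\kappa=1$. We show that

$$|\mathcal E(\theta,\kappa)|\le C|\theta|(1+\theta^2)^3(1+|\kappa|)\,\varepsilon\delta^{1/3}\log T.\tag{9}$$

Extend $e^{-\theta^2s/2}$ from $0\le s\le\|v\|_\infty$ to a smooth compactly supported function, using a cutoff of width $(1+\theta^2)^{-1}$ on the left. Three integrations by parts give, on the original range,

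$$e^{-\theta^2s/2}=\int e^{i\omega s}\rho(\omega)\,d\omega,\qquad |\rho(\omega)|\le C(1+\theta^2)^3(1+|\omega|)^{-3}.$$

In (4) for the whole horizon we then have $h=\int h_\omega\rho(\omega)\,d\omega$, where $h_\omega(x)=\mathbb E_xe^{i\omega V'-\kappa D'}$. Put $\beta=1+|\omega|+|\kappa|$. By (3), $h_\omega$ has $B\le C\beta$.

Let $\tilde p_x=\mathbb E[e^{-2\operatorname{Re}\kappa\,D_x};\text{visit }x]$. By Hölder's inequality, the weight of $x$ in (4) is at most $p_x^{2/3}\tilde p_x^{1/3}$.

Along the visited nodes, $e^{i\omega V_x-\kappa D_x}h_\omega(x)$ is the Doob martingale of $e^{i\omega V-\kappa D}$. Its increments from nodes with label at least $t$ are orthogonal to all $\mathcal F_t$-measurable variables. Hence (2) gives

$$\sum_{\text{label}(x)\ge t}\tilde p_x\,\mathbb E_x\big|e^{i\omega u-\kappa d}h_\omega(x')-h_\omega(x)\big|^2\le\mathbb E\big|e^{i\omega V-\kappa D}-e^{i\omega\hat V_t-\kappa\hat D_t}\big|^2\le C\beta^2\delta T/t.$$

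For $\operatorname{Re}\kappa=1$ we have $|e^{-\kappa d}-1|\le|\kappa|(1-e^{-d})$, and the sum of $e^{-2D_x}(1-e^{-d})^2$ along a path is at most $\max_jd_j$. For both choices of $\kappa$ it follows that

$$\sum_x\tilde p_x\mathbb E_x|e^{i\omega u-\kappa d}-1|^2\le C\beta^2T^{-1/4}.$$

Together these bounds give $\sum_{\text{label}(x)\ge t}\tilde p_x\operatorname{Var}_xh_\omega(x')\le C\beta^2\delta T/t$.

Apply Lemma 3 to the at most $wt$ nodes with labels in $[t,2t)$. Their contribution is at most

$$C\beta^{1/3}\big(wt|\theta|^3T^{-3/2}\big)^{1/3}\big(\beta^2\delta T/t\big)^{1/3}=C\beta|\theta|\,\varepsilon\delta^{1/3}.$$

Sum over $t=1,2,4,\dots$ and integrate against $|\rho|$. The root and the remainder in (4) are absorbed because $T^{-1/4}\le\varepsilon\delta^{1/3}$. This proves (9).

*Step 5: Fourier inversion.* Choose a compactly supported $\chi$ of Gevrey class 2 with $0\le\chi\le1$ and $\chi=1$ on $[0,b]$. An indicator convolved with the standard bump function will do. Fourier inversion of $\chi(s)e^s$ gives

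$$\chi(s)=\int e^{-(1+i\nu)s}\hat\chi(\nu)\,d\nu,\qquad |\hat\chi(\nu)|\le C_be^{-c\sqrt{|\nu|}}.$$

Let $Z$ be an independent standard normal variable and $\iota\in\{0,1\}$. Compare the laws of $M-\iota D$ and $\sqrt VZ-\iota D$, both weighted by $\chi(D)$. They have equal mass, and the second has density at most $C$. Their Fourier transforms differ by

$$\mathcal D(\theta)=\int\hat\chi(\nu)\,\mathcal E(\theta,1+i\nu+i\iota\theta)\,d\nu.$$

By Esseen's smoothing inequality (Feller 1971, Section XVI.3), their distribution functions differ by at most

$$\frac1\pi\int_{-\Theta}^\Theta\frac{|\mathcal D(\theta)|}{|\theta|}\,d\theta+\frac C\Theta.$$

Use (8) for $|\nu|\le|\theta|$ and (6) otherwise. Then $|\mathcal D(\theta)|\le C_b\varepsilon|\theta|e^{-c\sqrt{|\theta|}}$, so the difference is at most $C_b\varepsilon$. For a $\delta$-predictable policy, use (9) instead when $|\theta|\le C\log^2T$. This gives $C_b(\varepsilon\delta^{1/3}\log^{17}T+\varepsilon^{3/2})$.

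The same argument with $\mathcal D(\theta)=\mathcal E(\theta,0)$ compares the unweighted laws of $M$ and $\sqrt VZ$. It proves (a) and its refinement in (c).

Finally,

$$\mathbf 1\{M-D>y\}\le\chi(D)\mathbf 1\{M-D>y\}+(1-\chi(D))\mathbf 1\{M>y+b\}.$$

The three comparisons let us replace $M$ by $\sqrt VZ$ in the expectation of the right side. The result is at most $\mathbb E\Phi(-(y+D\wedge b)/\sqrt V)$. This proves (b) and completes (c). ∎

**Proof of Corollary 1.** Regard $\pi$ as a one-action MDP and take $w=1$. Then $D=0$, and Lemma 1 with $f=v$ gives $\mathbb E(V-\sigma_\pi^2)^2\le C/T$. The policy is thus $CT^{-1/4}$-predictable. Apply Theorem 1(a), (c) and (1). ∎

### A.3. Proofs in "Stochastic Dominance"

**Proof of Theorem 2.** Choose $C_0$ so that $\sqrt V$ and all $\sigma_\pi$ lie in $[1/C_0,C_0]$. Put $b=k(1+C_0^2)$ and write $y=g^*T+x\sqrt T$. By (1) and Theorem 1(b),

$$\mathbb P(R>y)\le\mathbb E\,\Phi\big(-(x+D\wedge b)/\sqrt V\big)+C_k\varepsilon.$$

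The lottery draws an independent copy of $(D,V)$, which takes finitely many values. It then selects a stationary policy as follows.

If $D\le b$, it selects $\pi$ with $D_\pi\le D+CT^{-1/4}$ and $|V_\pi-V|\le CT^{-1/4}$. By Lemma 2(a), such a $\pi$ exists except with probability $C/T$. Lemma 2(b) gives $|\sigma_\pi-\sqrt V|\le C_kT^{-1/4}$. So for all $x$,

$$\Phi\big(-(x+D)/\sqrt V\big)\le\Phi\big(-(x+D_\pi)/\sigma_\pi\big)+C_kT^{-1/4}.$$

In all other cases it selects a policy $\pi^*$ with $g_{\pi^*}=g^*$. For $|x|\le k$ we have $(x+b)/\sqrt V\ge kC_0\ge x/\sigma_{\pi^*}$. For $x>k$ the left side below is at most $\Phi(-k/C_0)$, and for $x<-k$ the right side is at least $1$. Hence, for all $x$,

$$\Phi\big(-(x+b)/\sqrt V\big)\le\Phi(-x/\sigma_{\pi^*})+\Phi(-k/C_0)\,\mathbf 1\{|x|>k\}.$$

Take expectations and apply Corollary 1 to each selected policy. ∎

**Proof of Corollary 2.** The advantage over the lottery of Theorem 2 is at most the Lipschitz constant of $\varphi$ times $\int(\mathbb P(R>y)-\mathbb P^{\rm lot}(R>y))_+\,dy$. Every selected policy has $D_\pi\le b+C$. For $x\ge0$, Azuma's inequality bounds both $\mathbb P(R>g^*T+x\sqrt T)$ and $\mathbb P^{\rm lot}(R\le g^*T-(b+x)\sqrt T)$ by $Ce^{-cx^2}$. For the latter we use the one-action decomposition of each selected policy.

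Use these bounds for $x\ge k$ and Theorem 2 on the remaining interval. The integral is at most $Ck\sqrt T(C_k\varepsilon+e^{-ck^2})$. Let $\varepsilon\to0$ and then $k\to\infty$. ∎

## Appendix B: Supplements for Section 5

### B.1. Proofs in "Upper Bounds"

**Proof of Lemma 4.** Work on $\Omega_0$. For an interval $I$, let $s=|I|/T$ and let $V_I$ be the average of $v(s_t,a_t)$ over $I$. Every stationary policy has $D_\pi\ge z\sqrt{V_\pi}-\psi$. Lemma 2(a) therefore gives

$$T^{-1/2}\sum_{t\in I}\Delta(s_t,a_t)\ge s\big(z\sqrt{V_I}-\psi\big)-CT^{-1/4}.\tag{10}$$

The whole horizon gives $X\ge-CT^{-1/4}$.

If $z>0$, let $\hat V_t=V_{\hat\pi}$ for a policy $\hat\pi$ attaining $\psi$. The square root is strongly concave on the range of $v$. Comparing with the midpoint of $\mu_\pi$ and $\mu_{\hat\pi}$ shows that $\psi+D_\pi-z\sqrt{V_\pi}\ge c(V_\pi-\hat V_t)^2$ for all $\pi$. By Lemma 2(a), $X\ge c(V-\hat V_t)^2-CT^{-1/4}$.

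If $z<0$, let $I=[0,t)$, $I'=[t,T)$, $s=t/T$ and $\hat V_t=V_I$. Add (10) for $I$ and $I'$, omitting $I'$ if it is empty. Since $V=sV_I+(1-s)V_{I'}$, strong concavity gives

$$X+CT^{-1/4}\ge|z|\big(\sqrt V-s\sqrt{V_I}-(1-s)\sqrt{V_{I'}}\big)\ge c\,s\,(V-\hat V_t)^2.$$

In both cases $(V-\hat V_t)^2\le C(|X|+T^{-1/4})T/t$. Put $\hat D_t=(z\sqrt{\hat V_t}-\psi)_+$, so that $|D-\hat D_t|\le|X|+C|V-\hat V_t|$. Truncate at $1$, take expectations, and add $\mathbb P(\Omega_0^c)\le C/T$. ∎

**Proof of Theorem 3.** The first inequality follows from Corollary 1, and the second is immediate.

Comparison with a mean-optimal policy shows that $|\psi|\le C$, and that only policies with $D_\pi\le C$ matter in the definitions of $\psi$ and $\Psi$. Lemma 2(b) then gives

$$|\Psi(\alpha)-g^*T-\psi\sqrt T|\le CT^{1/4}.\tag{11}$$

Fix a constant $b$ so large that $\psi+b-z\sqrt V\ge1$ always. Then $\psi+D\wedge b-z\sqrt V\ge X\wedge1$. Let $\delta_0=\mathbb E\min\{1,|X|\}$. For $0\le x\le1$, Theorem 1(b) and the first part of Lemma 4 give

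$$\mathbb P(M-D>\psi+x)\le\mathbb E\,\Phi\Big(-z-\frac{x+X\wedge1}{\sqrt V}\Big)+\mathrm{err}\le1-\alpha-cx-c\delta_0+CT^{-1/4}+\mathrm{err}.$$

In general $\mathrm{err}\le C\varepsilon$. Taking $x=C\varepsilon$ with $C$ large makes the right side at most $1-\alpha$.

If $\alpha\ne1/2$, then Theorem 1(c), Lemma 4 and Young's inequality give

$$\mathrm{err}\le\tilde O\big(\varepsilon(\delta_0+T^{-1/4})^{1/3}+\varepsilon^{3/2}\big)\le c\delta_0+\tilde O(\varepsilon^{3/2}).$$

So $x=\tilde O(\varepsilon^{3/2})$ suffices.

By (1) and (11), the quantile is at most $\Psi(\alpha)+x\sqrt T+CT^{1/4}$. If the required $x$ exceeds $1$, use instead $Q_w(\alpha)\le g^*T+C\sqrt T\le\Psi(\alpha)+C\sqrt T$, which follows from (1) and Azuma's inequality. Finally, $\varepsilon\sqrt T=(wT)^{1/3}$ and $\varepsilon^{3/2}\sqrt T=w^{1/2}T^{1/4}$. ∎

**Proof of Corollary 3.** Add an independent fair $\pm\eta$ to each reward, with $\eta>0$ small. The new MDP, marked by a prime, satisfies both assumptions with a constant depending on $L$ and $\eta$. Any $w$-memory policy can be run in it by resampling the original reward from its conditional law given the observed transition and noisy reward.

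By Chebyshev's inequality, the total added noise exceeds $\sqrt{\eta T}$ in absolute value with probability at most $\eta$. Therefore

$$Q_w(\alpha)-Q_{\rm st}(\alpha)\le Q'_w(\alpha+\eta)-Q'_{\rm st}(\alpha-\eta)+2\sqrt{\eta T}.$$

The upper bound on $\sigma'_\pi$ does not depend on $\eta$, so $\Psi'(\alpha+\eta)-\Psi'(\alpha-\eta)\le C\eta\sqrt T$. Theorem 3 bounds the difference by $(C\sqrt\eta+C_\eta\varepsilon)\sqrt T$. Let $\varepsilon\to0$ and then $\eta\to0$. ∎

### B.2. Proofs in "Matching Lower Bounds"

**Proof of Lemma 5.** Apply Lemma 3 from any time and state, with $h=N$, $\eta=e_t$ and $B=0$. The expected remaining sum of the $\lambda_t$ is at most $\Lambda=(2wn)^{1/3}$. Hence $\mathbb EA^2\le2\mathbb E\sum_t\lambda_t\sum_{i\ge t}\lambda_i\le2\Lambda^2$.

For the construction, let $\tau$ be the time at which a simple random walk from $0$ hits $\pm k$. Optional stopping gives $\mathbb E(\tau\wedge k^2)\ge k^2\mathbb P(\tau\le k^2)$. Trivially $\mathbb E(\tau\wedge k^2)\ge k^2\mathbb P(\tau>k^2)$. So $\mathbb E(\tau\wedge k^2)\ge k^2/2$.

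*Base routine.* Run this absorbed walk for $k^2$ steps, with value equal to its position divided by $k$. At the end, round without bias to $\pm1$. The width is $2k+1$ and the gain is at least $k/2$.

*Amplification.* Take a routine of length $n'$, width $w'$ and gain $\Gamma'$, and an integer $j\ge1$. Keep an outer position in $\{-j,\dots,j\}$, starting at $0$. Divide time into $j^2$ sweeps. Each sweep has $2j-1$ slots of length $n'$, indexed by $|i|<j$.

In slot $i$, if the outer position is $i$, run the given routine and add its output to the position. During that run the overall value is $(i+N'_t)/j$. Otherwise wait, with value equal to the position divided by $j$.

During a run the clock determines the outer position, so the width is at most $w'+2j+1$. The length is at most $2j^3n'$. The outer position is a simple random walk that moves at least once per sweep until absorbed. It makes at least $j^2/2$ moves in expectation, each with expected gain $\Gamma'/j$. The new gain is at least $j\Gamma'/2$.

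*Parameters.* Amplify the base routine $J=\lceil1/\gamma\rceil$ times, with

$$k=\Big\lfloor\frac w{2^J(3J+3)}\Big\rfloor,\qquad j=\Big\lfloor\Big(\frac n{2^Jk^2}\Big)^{1/(3J)}\Big\rfloor.$$

For large $n$ we have $1\le j\le w^{1/3}\le k$. The width is at most $(J+1)(2k+1)\le w$ and the length is at most $n$. Pad with idle steps. The gain is at least $2^{-J-1}kj^J\ge c(wn)^{1/3}$. ∎

**Proof of Theorem 4.** We use Lemma 5 with $\gamma/2$. Since $Q_w$ increases with $w$, we may reduce $w$ by a constant factor and assume $\varepsilon$ is below any prescribed constant. This ensures $w^2\le n$ for the lengths $n$ chosen below. All signs $\pm$ are independent and fair. Normal approximations of independent sums use the classical Berry–Esseen theorem and have error $O(T^{-1/2})$.

*Case $\alpha=1/2$.* Action 1 pays $\pm1$ and action 2 pays $\pm2$. Every stationary policy has a symmetric cumulative reward. So $Q_{\rm st}(1/2)\le0$, and every lottery has $\mathbb P(R>0)\le1/2$.

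Use action 1 for $n=\lfloor c_0T\rfloor$ steps, with $c_0$ small, and feed the rewards to a routine. Let $S_t$ be their partial sums, $S=S_n$, and $N$ the output. Afterwards use action 1 if $N=1$ and action 2 otherwise. Put $\sigma=\sqrt{T-n}$ and $f(x)=\Phi(x)-\Phi(x/2)$. Since $S$ is symmetric, for $y\ge0$,

$$\mathbb P(R>y)\ge\tfrac12+\tfrac12\mathbb E[Nf(S/\sigma)]-C(1+y)/\sqrt T.$$

The Doob martingale of $f(S/\sigma)$ has increments $f_te_t$ with $f_t$ predictable. Since $|f''|\le1$,

$$f_t\ge\sigma^{-1}\big(f'(0)-(|S_{t-1}|+1+\sqrt n)/\sigma\big),\qquad f'(0)>0.$$

Martingale orthogonality, the Cauchy–Schwarz inequality and Doob's maximal inequality give

$$\mathbb E[Nf(S/\sigma)]=\mathbb E\sum_t\lambda_tf_t\ge\sigma^{-1}\big(f'(0)\Gamma-4\sqrt n\,(\mathbb EA^2)^{1/2}/\sigma\big).$$

By Lemma 5 this is at least $c\varepsilon$ once $c_0$ is small. Thus $\mathbb P(R>y)\ge1/2+c\varepsilon$ for $0\le y\le c\varepsilon\sqrt T$, which proves both claims at the median.

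In the two remaining cases, let $n$ be the length of the routine and $s=n/T\le1/4$. We construct an MDP with $Q_{\rm st}(\alpha)\le z\sqrt T+C$ and a policy satisfying, for $0\le x\le1$,

$$\mathbb P\big(R>(z+x)\sqrt T\big)\ge1-\alpha+c\,\Gamma/\sqrt T-C(s+x+T^{-1/2}).\tag{12}$$

Lemma 5 gives $\Gamma/\sqrt T\ge c\varepsilon s^{1/3}$. Take $n=\lfloor c_0\varepsilon^{3/2}T\rfloor$ and $x=c_0\varepsilon^{3/2}$ with $c_0$ small. The right side of (12) then exceeds $1-\alpha$, which gives the stated bound.

*Case $\alpha<1/2$.* Action 1 pays $\pm1$ and action 2 pays $|z|/\sqrt T\pm2$. A stationary policy using action 2 with probability $p$ has mean rate $p|z|/\sqrt T$ and variance rate at least $1+3p\ge(1+p)^2$. Its quantile is therefore at most $z\sqrt T+C$.

Use the two-phase policy of the first case. Given the first phase, the success probability is, up to $O(T^{-1/2})$,

$$\Phi\Big(\frac{S/\sqrt T+|z|-x}{\sqrt{1-s}}\Big)\ \text{ if }N=1,\qquad \Phi\Big(\frac{S/\sqrt T+(2-s)|z|-x}{2\sqrt{1-s}}\Big)\ \text{ if }N=-1.$$

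By Taylor's theorem, both equal

$$1-\alpha+\Phi'(z)\,\frac{3+N}4\,\frac S{\sqrt{T-n}}+O(s+x+S^2/T).$$

Since $\mathbb ES=0$, $\mathbb ES^2=n$ and $\mathbb E[NS]=\Gamma$, this gives (12).

*Case $\alpha>1/2$.* Action $a\in\{-1,0,1\}$ pays $-za/(4\sqrt T)\pm\sqrt{1+a/2}$. A stationary policy with mean action $\bar a$ has quantile at most

$$z\sqrt T\big(\sqrt{1+\bar a/2}-\bar a/4\big)+C\le z\sqrt T+C.$$

Use $K=\lfloor T/(2n)\rfloor$ pairs of periods of length $n$. In the first period of pair $j$, take action $0$ and run the routine, obtaining a reward sum $S_j$ and an output $N_j$. In the second period take action $-N_j$. Take action $0$ in any remaining steps. Put

$$\ell=Ks\in[\tfrac14,\tfrac12],\qquad Y=T^{-1/2}\sum_jS_j,\qquad U=-\frac s2\sum_jN_j\in[-\tfrac14,\tfrac14].$$

Given all the first periods, the other rewards are independent, with total mean $-zU\sqrt T/2$ and total variance $(1-\ell+U)T$. The success probability is thus $\mathbb EF(Y,U)+O(x+T^{-1/2})$, where

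$$F(y,u)=\Phi\Big(\frac{y-z-zu/2}{\sqrt{1-\ell+u}}\Big).$$

The derivatives of $F$ are bounded on $\mathbb R\times[-\frac14,\frac14]$. Since $\mathbb EU^2\le s$,

$$\mathbb EF(Y,U)=1-\alpha+\mathbb E[U\,\partial_uF(Y,0)]+O(s+T^{-1/2}).$$

The variable $Y_j=Y-S_j/\sqrt T$ is independent of $(N_j,S_j)$, and $\mathbb EN_j=0$. Expanding around $Y_j$ gives

$$\mathbb E[N_j\,\partial_uF(Y,0)]=\frac\Gamma{\sqrt T}\,\mathbb E\,\partial_y\partial_uF(Y_j,0)+O(s).$$

Replacing $Y_j$ by $\sqrt\ell Z$, with $Z$ standard normal, changes the last expectation by $O(\sqrt s)$. Moreover,

$$\mathbb EF(y+\sqrt\ell Z,u)=\Phi\Big(\frac{y-z-zu/2}{\sqrt{1+u}}\Big),$$

whose mixed derivative at $(0,0)$ is $-\Phi'(z)/2$. Using $\Gamma/\sqrt T\le\sqrt s$ and summing over $j$, we obtain

$$\mathbb E[U\,\partial_uF(Y,0)]=\frac{\ell\,\Phi'(z)}4\,\frac\Gamma{\sqrt T}+O(s).$$

This proves (12) and completes the proof. ∎
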